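# Sharp Bounds on the Number of Critical Points of a Gaussian Kernel Density Estimate, with an Application to the Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error bound of Cao, Dytso, Fauß, Poor, and Feng for the Bhattacharya estimator of the Fisher information involves the number of critical points of a Gaussian kernel density estimate. They had only a bound linear in the sample size $n$ for this number, and asked for a tighter one. This paper studies its largest expected value over all sampling distributions on the line, in a window whose half-width is $L\ge1$ bandwidths. First, the order of this worst case is determined for all $n$ and $L$. Second, it is shown to be asymptotic to $\frac{2L}{\pi}\sqrt{\log(n/L)}$ when $\sqrt{\log n}\ll L\ll n$, and to $\log n/\log(L^{-2}\log n)$ when $L\ll\sqrt{\log n}$. Third, a signal of bounded second moment in Gaussian noise is considered. For bandwidth $a=n^{-w}$ with $0<w<1$, and windows of half-width $k\gtrsim\sqrt{\log n}$, the worst case has order $\min\{k/a,(n/a^2)^{1/3}\}$. This identifies, up to logarithmic factors, the tolerances at which the critical-point term of the error bound vanishes uniformly.

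## I. Introduction

Let $Y_1,\dots,Y_n$ be independent samples from a distribution $P$ on $\mathbb R$, let $K$ be the standard normal density, and put
$$f_n(t)=\frac1{na}\sum_{i=1}^nK\Big(\frac{t-Y_i}{a}\Big),\qquad d_{f_n}(k)=\big|\{t\in[-k,k]:f_n'(t)=0\}\big|.$$
This work asks how large $d_{f_n}(k)$ can be. By scaling, the worst case
$$M(n,L)=\sup_P\mathbb E[d_{f_n}(k)]$$
depends on $k$ and $a$ only through $L=k/a$.

The question comes from the estimation of the Fisher information $I(f)=\int (f')^2/f$. Bhattacharya [2] proposed the estimator $I_n=\int_{-k}^k(f_n')^2/f_n$. Cao *et al.* [1, Theorem 3] bound its error as follows. Suppose that on $[-k,k]$ one has $1/\phi\le f\le f_0$, $|f_n-f|\le\epsilon_0<1/\phi$, and $|f_n'-f'|\le\epsilon_1$. Then
$$|I(f)-I_n|\le\big(\epsilon_1(4+d_f+d_{f_n})+\epsilon_0(2+d_{f_n})\rho_{\max}\big)\psi+c(k).\tag{1}$$
Here $d_f$ counts the critical points of $f$ in the window, $\rho_{\max}=\sup_{|t|\le k}|f'/f|$, $c(k)=\int_{|t|\ge k}(f')^2/f$, and
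$$\psi=\max\Big\{\log(f_0+\epsilon_0),\ \log\frac{\phi}{1-\epsilon_0\phi}\Big\}.$$
The advantage of (1) is its logarithmic dependence on $\phi$. However, a bound on $d_{f_n}$ of order $n$ is too weak to make use of it, and [1, Remark 1] leaves a better one as an open problem. We give the best possible order, together with the leading constant outside two transition regimes.

The contributions are organized as follows:

- *Section II* reviews what is known about the count;
- *Section III* determines $M(n,L)$ in Theorem 1, using an anti-concentration lemma that holds for every $P$;
- *Section IV* treats samples contaminated by Gaussian noise in Theorem 2, and derives the consequences for (1) in Proposition 1;
- *Section V* constructs the distributions that attain the bounds; and
- *Section VI* lists what remains open.

*Notation.* Logarithms are natural, $x_+=\max\{x,0\}$, and $\log^+x=(\log x)_+$. The variable $Z$ is standard normal, $\gamma$ is its law, and $K_v$ is the $N(0,v)$ density. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. We write $x\asymp y$ for $cy\le x\le Cy$, and $x\sim y$ for $x/y\to1$.

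## II. Available Bounds

A mixture of $n$ Gaussians with a common variance has at most $n$ modes [3], [4]. It has at most $2n-1$ critical points, because $e^{t^2/2a^2}f_n'(t)$ is a sum of at most $n$ exponentials with linear coefficients [5, Part V, Problem 75].

If all the samples lie in the window, then $d_{f_n}=O(L^2)$. This was proved with Jensen's formula by Dytso, Yagli, Poor, and Shamai [6]; see also Polyanskiy and Wu [7]. Kashyap and Krishnapur [8] showed that order $L^2$ is attained by about $L^2$ equally spaced points with equal weights. Hence any improvement on both $n$ and $L^2$ has to use the randomness of the sample.

Results that use this randomness concern a given regular model. Mammen, Marron, and Fisher [9] and Mammen [10] treat a fixed smooth density on a compact interval. Biermé and Desolneux [11] treat stationary shot noise. Geshkovski, Rigollet, and Sun [12] show that standard normal samples give order $a^{-1}\sqrt{\log(1/a)}$ modes on the line in expectation, for $n^{-1+c}\lesssim a\lesssim n^{-c}$. These works rest on formulas of Kac–Rice type, which need regularity that is absent when $P$ may be discrete and may depend on $n$. We know of no earlier distribution-free bound that improves on the deterministic ones.

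Our general strategy, Jensen's formula combined with anti-concentration, comes from the theory of random analytic functions; see, for example, [13], [14]. The oscillating density in Example 1 is taken from [7, Section 5.4].

## III. Distribution-Free Bounds

### A. The Score of the Kernel Estimate

In this section we rescale so that $a=1$ and $k=L$, and we write $d=d_{f_n}(L)$. Define
$$S(z)=\sum_{i=1}^ne^{-(z-Y_i)^2/2},\qquad\rho=S'/S,\qquad V=1+\rho'.$$
For real $t$, let $\pi_t$ be the probability measure that puts mass $e^{-(t-Y_i)^2/2}/S(t)$ at $Y_i$. Then $\rho(t)$ and $V(t)$ are the mean and variance of $y-t$ under $\pi_t(dy)$. Call a critical point $t$ *concave* if $\rho'(t)\le0$. Three facts will be used repeatedly.

**(F1)** Of two consecutive critical points, at least one is concave. A concave critical point $t$ has a sample within distance $1$, since $\int(y-t)^2d\pi_t=V(t)\le1$.

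**(F2)** If $t_*$ is a concave critical point, then $|\rho(t)|\le B+|t-t_*|$ for all $t$, where $B=1+\sqrt{2\log n}$. Indeed, Jensen's inequality gives $e^{\rho(t)^2/2}\le n/S(t)$, as in [15], and (F1) gives $S(t)\ge e^{-(1+|t-t_*|)^2/2}$.

**(F3)** Between two critical points at distance $h$, we have $|\rho|\le h$, since $t+\rho(t)$ is nondecreasing.

For an integer $j$, let $N_j$ be the number of samples in $[j-1,j+1]$, and put
$$W_j=\log^+\frac1{\max_{|t-j|\le1}|\rho(t)|},\qquad U_j=\Big(W_j-\tfrac12\log(1+N_j)\Big)_+.$$
The first lemma says that no distribution can make the score much flatter than the sampling noise $N_j^{-1/2}$.

**Lemma 1.** *For every $P$, $n$, and $j$, we have $\mathbb E[U_j\mid N_j]\le C$. Moreover, $W_j\le C$ whenever $N_j=0$.*

*Proof:* See Appendix A.

The second lemma is deterministic. It applies Jensen's formula in a strip, which is what yields the sharp constant.

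**Lemma 2.** *For $T\ge1$, let*
$$g(v)=\log\coth\frac{\pi|v|}{4T},\qquad p(v)=\frac1{2T}\operatorname{sech}\frac{\pi v}{2T}.$$
*There is an even function $\kappa$, nonincreasing on $[0,\infty)$, with $\int\kappa=(T^2+1)/2$ and $0\le\kappa(v)\le2Te^{-|v|/T}$, such that for every real $x$ with $\rho(x)\ne0$,*
$$\sum_{t\in\mathbb R:\,\rho(t)=0}g(x-t)\le\int\kappa(t-x)V(t)\,dt+\int p(t-x)|\rho(t)|\,dt+\log T-\log|\rho(x)|.\tag{2}$$

*Proof:* See Appendix B.

### B. The Worst-Case Number of Critical Points

**Theorem 1.** *For all $n\ge3$ and $L\ge1$,*
$$M(n,L)\asymp\begin{cases}\dfrac{\log n}{\log(eL^{-2}\log n)},&L\le\sqrt{\log n},\\[2ex] L\sqrt{\log(en/L)},&\sqrt{\log n}\le L\le n,\\[1ex] n,&L\ge n.\end{cases}\tag{3}$$
*In addition, let $n\to\infty$ with $L=L_n\ge1$.*

*(a) If $L/\sqrt{\log n}\to0$, then $M(n,L)\sim\dfrac{\log n}{\log(L^{-2}\log n)}$.*

*(b) If $L/\sqrt{\log n}\to\infty$ and $L/n\to0$, then $M(n,L)\sim\dfrac{2L}{\pi}\sqrt{\log(n/L)}$.*

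*(c) If $L/n\to\infty$, then $M(n,L)\sim2n$.*

*In all three cases, $\sup_P\mathbb P[d_{f_n}(k)>(1+\varepsilon)M(n,L)]\to0$ for every $\varepsilon>0$.*

*Proof:* See Appendix C.

**Remark 1.** For a fixed window and $a=n^{-w}$ with $0<w<1$, the worst case is asymptotic to $\frac{2k}{\pi}n^w\sqrt{(1-w)\log n}$. The deterministic bounds give only $\min\{n,n^{2w}\}$, and the second of them requires all the samples to lie in the window. If the bandwidth $a\le k$ is also fixed, the worst case is asymptotic to $\log n/\log\log n$.

## IV. A Random Variable Contaminated by Gaussian Noise

As in [1], let $Y=\sqrt{\mathrm{snr}}\,X+Z$, where $X$ is independent of $Z$ and $\mathrm{snr}>0$ is fixed. For polynomially small bandwidths, the noise removes the logarithmic factor in Theorem 1(b). A second-moment constraint lowers the order further only in windows wider than $(na)^{1/3}$, once $k\gtrsim\sqrt{\log n}$.

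**Theorem 2.** *Fix $w\in(0,1)$ and let $a=n^{-w}$. For every $X$ and every $k>0$,*
$$\mathbb E[d_{f_n}(k)]\le C_w(1+k/a).\tag{4}$$
*Fix also $u>0$. For all large $n$ and all $k\in[\sqrt{u\log n},\infty]$,*
$$\sup_{\mathbb E[X^2]\le1}\mathbb E[d_{f_n}(k)]\asymp\min\big\{k/a,\ (n/a^2)^{1/3}\big\}.\tag{5}$$
*Moreover, for some $X$ with $\mathbb E[X^2]\le1$, depending on $n$ and $k$, the count is at least $c$ times the right side of (5) with probability at least $c$. These constants, and the threshold for $n$, depend only on $w$, $u$, and $\mathrm{snr}$.*

*Proof:* See Appendix D.

We now return to (1), with the parameters of [1, Theorem 5]:
$$a=n^{-w},\qquad k=\sqrt{u\log n},\qquad0<u<w<1/6.$$
For $\mathbb E[X^2]\le1$, we may take $f_0=1/\sqrt{2\pi}$ and $\phi=\sqrt{2\pi}\,e^{k^2+\mathrm{snr}}$ [1, Lemma 1]. Let $\epsilon_0=\epsilon_1=\epsilon\le a$. The part of (1) that contains $d_{f_n}$ is then
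$$\mathcal E_n=\epsilon(1+\rho_{\max})\,\psi\,d_{f_n}(k).$$

**Proposition 1.** *In this setting, for large $n$ and with constants depending on $w,u,\mathrm{snr}$,*
$$c\,\epsilon\,n^w(\log n)^{3/2}\le\sup_{\mathbb E[X^2]\le1}\mathbb E[\mathcal E_n]\le C\epsilon\,n^w(\log n)^2.$$
*For some such $X$, depending on $n$, the variable $\mathcal E_n$ exceeds the left side with probability at least $c$.*

*Proof:* Since $\epsilon\phi\to0$, we have $\psi\sim u\log n$. The Jensen argument in (F2), applied to the density $f_Y$ of $Y$, gives
$$|f_Y'/f_Y|\le\sqrt{2\log\big(1/(\sqrt{2\pi}f_Y)\big)}.\tag{6}$$
Hence $\rho_{\max}\le Ck$, and Theorem 2 gives both claims. ∎

The proof of [1, Theorem 5] uses the tolerance $\epsilon=a$. At that tolerance, no estimate of $d_{f_n}$ can make (1) uniformly informative: its right side can exceed $c(\log n)^{3/2}$, whereas $I(f_Y)\le1$.

A slightly smaller tolerance suffices. Take $\epsilon=n^{-w-\delta}$ with $0<\delta<\min\{w,(1-6w)/2\}$. The biases of $f_n$ and $f_n'$ are $O(a^2)$, because the kernel is symmetric and $f_Y$ has bounded derivatives. By [1, Theorem 1], the hypotheses of (1) therefore fail with probability at most $4\exp(-cn^{1-6w-2\delta})$, while $\mathbb E[\mathcal E_n]=O(n^{-\delta}\log^2n)$. The truncation term $c(k)$ in (1) is unaffected.

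## V. Examples

The first three examples have $a=1$ and attain the bounds in Theorem 1. The first two have density proportional to $1+h$ on $[-R,R]$.

**Example 1** (long windows). With $T=\sqrt{\log(n/L)}$, take $R=2L$ and $h(y)=\cos\omega y$, where $\omega^2=T^2-T$. This is nearly the highest frequency that remains above the sampling noise after smoothing.

**Example 2** (short windows). Let $\beta=\sqrt{\log n}/L\ge1$, and let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. Take $R=4\sqrt{\log n}$ and
$$m=\Big\lfloor\frac{\frac12\log n-\log\log n}{\log(11\beta)}\Big\rfloor,\qquad h(y)=(11\beta)^{-m}\,\mathbb E\Big[\mathsf T_m\Big(\frac{y+iZ}{L}\Big)\Big].$$

**Example 3** (sparse samples). Take the uniform law on $[-L,L]$.

**Proposition 2.** *There is an absolute constant $T_0$ such that the following hold.*

1. *In Example 1, $\mathbb E[d]\ge(1-C/T)\,2LT/\pi$ whenever $L\ge\sqrt{\log n}$ and $T\ge T_0$.*
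2. *In Example 2, $\mathbb E[d]\ge(1-o(1))\log n/(2\log(11\beta))$ as $n\to\infty$, uniformly in $1\le L\le\sqrt{\log n}$.*
3. *In Example 3, $\mathbb E[d]\ge2n(1-Cn/L)-1$.*

*Proof:* See Appendix E.

The input for Theorem 2 must be flat on part of the window, although the moment constraint forces nearly all of its mass to lie near the origin. It consists of an atom at $0$, a thin uniform layer, and a polynomial correction that cancels the Gaussian tail of the atom on an interval. The construction is given in Appendix D.

## VI. Conclusion

This paper has answered the question in [1, Remark 1] by finding the order of the worst-case expected number of critical points for all $n\ge3$ and $L\ge1$. It has also found the order in the Gaussian noise model for the bandwidths and windows used in [1]. The leading constants in the transition regimes $L\asymp\sqrt{\log n}$ and $L\asymp n$, and the constant in (5), remain open. The constant in Lemma 1 has not been optimized, so the results describe growth rates and do not give numerical sample sizes.

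## Appendix A: A Proof of Lemma 1

We use four classical results.

- *Two-constants theorem* [16]. If $F$ is entire, $|F|\le1$ on $|z|\le1$, and $|F|\le\epsilon\le1$ on $[-1,1]$, then $|F|\le\epsilon^{1/3}$ on $|z|\le1/2$. Here the harmonic measure of the diameter in a half-disc is at least $1-\frac4\pi\arctan\frac12>\frac13$.
- *Smoothing inequality* [17, Ch. XVI]. For every $\Omega>0$, the Kolmogorov distance from $\gamma$ of a law with characteristic function $\chi$ is at most $\frac1\pi\int_{-\Omega}^{\Omega}|\chi(\omega)-e^{-\omega^2/2}|\,|\omega|^{-1}d\omega+C/\Omega$.
- *Berry–Esseen theorem* [17, Ch. XVI]. A sum of i.i.d. terms bounded by $1$, with total variance $\sigma^2$, is within Kolmogorov distance $C/\sigma$ of the normal law with the same mean and variance.
- *DKW inequality* [18]. The empirical law of $N$ samples is at Kolmogorov distance more than $\delta$ from the true law with probability at most $2e^{-2N\delta^2}$.

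Take $j=0$ and drop the subscript. Let $s\ge s_0$, where $s_0$ is a large absolute constant. Call a configuration of samples *flat* if $|\rho|\le e^{-s}$ on $[-1,1]$, that is, if $W\ge s$.

*Step 1: a flat configuration has nearly Gaussian moments.* Let
$$G(z)=\int e^{zy}\,d\pi_0(y)=e^{z^2/2}S(z)/S(0).$$
Flatness gives $|G(t)-e^{t^2/2}|\le Ce^{-s}$ on $[-1,1]$. It also gives $|G(z)|\le G(\operatorname{Re}z)\le C$ on the unit disc. By the two-constants theorem and Cauchy's estimates, the moments $\mu_l$ of $\pi_0$ and $\gamma_l$ of $\gamma$ satisfy
$$|\mu_l-\gamma_l|\le C\,2^l\,l!\,e^{-s/3},\qquad l\ge1.\tag{7}$$

*Step 2: a flat configuration is nearly uniform.* Choose an even $m\in[\sqrt s,\sqrt s+2]$. For $|\omega|\le s^{1/5}$, Taylor's formula and (7) give
$$|G(i\omega)-e^{-\omega^2/2}|\le Ce^{-s/3}\sum_{l=1}^m(2|\omega|)^l+\frac{2|\omega|^m}{(m/2)!}\le\frac{|\omega|}s.$$
By the smoothing inequality, $\pi_0$ is within $Cs^{-1/5}$ of $\gamma$. The counting measure of the samples is $S(0)e^{y^2/2}\pi_0(dy)$. Integration by parts therefore gives, for every interval $I\subset[-1,1]$,
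$$\Big|\frac{|\{i:Y_i\in I\}|}{S(0)}-\frac{|I|}{\sqrt{2\pi}}\Big|\le Cs^{-1/5}.$$
Hence $S(0)\le2N$, and the empirical law of the $N$ samples in $[-1,1]$ is within $Cs^{-1/5}$ of the uniform law. That distance is at least $1/(2N)$, so flatness requires
$$N\ge cs^{1/5}.\tag{8}$$
In particular, $W<s_0$ when $N=0$.

*Step 3: flatness is unlikely.* Condition on which samples lie in $[-1,1]$ and on the values of all the others. The $N\ge1$ inner samples are then i.i.d. with law $Q=P(\cdot\mid[-1,1])$. We claim that, conditionally,
$$\mathbb P[W\ge s]\le C\big(\sqrt N e^{-s}+N^{-1/2}\big)\quad\text{for }s\ge s_0,\tag{9}$$
$$\mathbb P[W\ge s]\le Cs^{-2}\quad\text{for }s\ge\max\{s_0,6\log N\}.\tag{10}$$
We may assume (8), since otherwise the probability is zero. Put $\delta=s^{-1/20}$.

Suppose first that $Q$ is at Kolmogorov distance more than $\delta$ from the uniform law. By Step 2 and the DKW inequality, flatness has probability at most $2e^{-N\delta^2/2}$. By (8), this is at most $2e^{-c\sqrt N}\le CN^{-10}$, which gives both (9) and (10).

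Suppose from now on that $Q$ is within $\delta$ of the uniform law. Then $ye^{-y^2/2}$ has variance at least $c$ under $Q$. Up to an additive constant, $S'(0)$ is a sum of $N$ i.i.d. terms of this form. Flatness forces $|S'(0)|\le2Ne^{-s}$, so the Berry–Esseen theorem gives (9).

To prove (10), set $J=40$, which is less than $N$ by (8), and condition further on all but $J$ inner samples. Suppose that two choices $(y_l),(\tilde y_l)\in[-1,1]^J$ of the remaining samples both give flat configurations, with sums $S$ and $\tilde S$. Put $\alpha=S(0)-\tilde S(0)$ and
$$\nu=\sum_le^{-y_l^2/2}\delta_{y_l}-\sum_le^{-\tilde y_l^2/2}\delta_{\tilde y_l}=S(0)\pi_0-\tilde S(0)\tilde\pi_0.$$
Both $S(0)$ and $\tilde S(0)$ are at most $2N\le2e^{s/6}$. By (7), every monic polynomial $r$ of degree at most $4J$ with all roots in $[-1,1]$ satisfies
$$\Big|\int r\,d\nu-\alpha\int r\,d\gamma\Big|\le Ce^{-s/6}.$$

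First take $r(y)=\prod_l(y-y_l)^2(y-\tilde y_l)^2$. Then $\int r\,d\nu=0$. Also $\int r\,d\gamma\ge(2J)!$, because the Hermite polynomial has the least $L^2(\gamma)$ norm among monic polynomials of its degree. Thus $|\alpha|\le Ce^{-s/6}$.

Next take $r(y)=\prod_l(y-\tilde y_l)^2$. This gives $\sum_lr(y_l)\le Ce^{-s/6}$. So each $y_l$ is within $Ce^{-s/(12J)}\le\delta$ of one of the points $\tilde y_1,\dots,\tilde y_J$.

Fix one flat choice $(\tilde y_l)$, if there is any. Flatness then requires all $J$ remaining samples to fall in a union of $J$ intervals of length $2\delta$. This union has $Q$-measure at most $3J\delta$, so the probability is at most $(3J\delta)^J=Cs^{-2}$. This proves (10).

*Step 4: integration.* Integrate over $s\ge\frac12\log(1+N)$, using (9) below $6\log N$ and (10) above it. The result is
$$\mathbb E[U\mid N]\le s_0+C+CN^{-1/2}\log N\le C.\qquad∎$$

## Appendix B: A Proof of Lemma 2

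The map $z\mapsto\tanh(\pi(z-x)/4T)$ takes the strip $|\operatorname{Im}z|<T$ onto the unit disc. Hence the Green function of the strip with pole at $x$ equals $g(x-t)$ at a real point $t$, and harmonic measure from $x$ has density $p(t-x)/2$ on each boundary line. The function $S'$ is bounded in the strip, and $|S'(t-iT)|=|S'(t+iT)|$. Jensen's inequality for bounded analytic functions, with the nonreal zeros omitted, gives
$$\sum_{t:\,\rho(t)=0}g(x-t)\le\int p(t-x)\log|S'(t+iT)|\,dt-\log|S'(x)|.\tag{11}$$
By the Cauchy–Schwarz inequality,
$$|S'(t+iT)|\le e^{T^2/2}S(t)\int|y-t-iT|\,d\pi_t(y)\le e^{T^2/2}S(t)\big(T^2+V(t)+\rho(t)^2\big)^{1/2}.$$
The logarithm of the last factor is at most $\log T+V(t)/2+|\rho(t)|$.

The function $p$ is an even probability density with variance $T^2$, and $p(v)\le T^{-1}e^{-|v|/T}$. Put
$$q(v)=\int_{|v|}^\infty(s-|v|)\,p(s)\,ds.$$
Then $\int q=T^2/2$ and $q(v)\le Te^{-|v|/T}$. Since $(\log S)''=V-1$, Taylor's formula gives
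$$\frac{T^2}2+\int p(t-x)\log S(t)\,dt-\log S(x)=\int q(t-x)V(t)\,dt.$$
Substituting into (11) proves (2) with $\kappa=q+p/2$. ∎

## Appendix C: A Proof of Theorem 1

Let $x_j$ maximize $|\rho|$ on $[j-1,j+1]$. Then
$$-\log|\rho(x_j)|\le W_j\le\tfrac12\log(1+N_j)+U_j.$$
For the upper bounds we may assume that $d\ge3$.

*Long windows.* Let $L\ge\sqrt{\log n}$ and $T=\sqrt{\log(n/L)}\ge2$, so that $T\le\min\{L,B\}$. Fix $A\ge1$. By (F1), after discarding at most one point at each end, the critical points in the window are $t_1<\dots<t_m$, where $m\ge d-2$ and both $t_1$ and $t_m$ are concave.

Let $\mathcal J$ be the set of integers within distance $AT$ of $\{t_1,\dots,t_m\}$. We sum (2) over $x=x_j$ for $j\in\mathcal J$.

On the left side, $g$ is decreasing in $|v|$ and $\int g=\pi T$. So each $t_i$ contributes at least
$$2\int_2^{AT}g(v)\,dv\ge\pi T(1-Ce^{-A})-C\log T.$$

For the first term on the right, let $\Omega(t)=\sum_{j\in\mathcal J}\kappa(t-x_j)$. Comparison with an integral gives
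$$\Omega\le\int\kappa+3\kappa(0)\le T^2/2+CT.$$
At distance $\Delta$ from $[t_1-AT,t_m+AT]$, we also have $\Omega\le CT^2e^{-\Delta/T}$. Since $V=1+\rho'$, (F2) gives, for every $r>0$,
$$\int_{t_1}^{t_m}V=t_m-t_1\le2L,\qquad\int_{t_1-r}^{t_1}V+\int_{t_m}^{t_m+r}V\le4r+2B.$$
Splitting the exterior into intervals of length $T$ and using $V\ge0$, we obtain
$$\int\Omega V\le LT^2+CLT+C_ABT^2.$$

For the second term, note that
$$\sum_{j\in\mathcal J}p(t-x_j)\le C_A\exp\big(-\min_i|t-t_i|/T\big).$$
By (F3), a gap $[t_i,t_{i+1}]$ contributes at most $C_AT(t_{i+1}-t_i)$. By (F2), the exterior of $[t_1,t_m]$ contributes at most $C_AT(B+T)$. The total is at most $C_AT(L+B)$.

The third term contributes $|\mathcal J|\log T\le C_ALT$.

For the last term, enlarge $\mathcal J$ to $\mathcal J_0=\{j:|j|\le L+AT\}$. Since $\sum_jN_j\le3n$, concavity gives
$$\frac12\sum_{j\in\mathcal J_0}\log(1+N_j)\le\frac{|\mathcal J_0|}2\log\Big(1+\frac{3n}{|\mathcal J_0|}\Big)\le LT^2+C_A(L+BT^2).$$

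Combining these estimates, for $A$ and $T$ above absolute constants,
$$(d-2)\big[\pi T(1-Ce^{-A})-C\log T\big]\le2LT^2+C_A(LT+BT^2)+\sum_{j\in\mathcal J_0}U_j.\tag{12}$$
By Lemma 1, the last sum has mean at most $C_AL$. Fixing $A$ gives $M\le CLT$ for all $T$ above an absolute constant.

In case (b), $T\to\infty$ and $B=o(L)$. Letting first $n\to\infty$ and then $A\to\infty$ gives $M\le(1+o(1))\,2LT/\pi$. Markov's inequality for the last sum in (12) gives the corresponding bound in probability.

*Short windows.* Let $\beta=\sqrt{\log n}/L$ exceed a large absolute constant. Apply (2) once, with $x=x_0$ and $T=\sqrt{\log n}/\log\beta\ge1$. By (F1) and (F2), $|\rho(t)|\le B+L+|t|$, and so $\int_{-r}^rV\le4r+2B+2L$. The first three terms on the right of (2) therefore sum to at most $CT\sqrt{\log n}$. Each critical point in the window contributes at least $g(2L)\ge\log(2T/(\pi L))$ to the left side. Hence
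$$d\le\frac{\frac12\log(1+n)+C\log n/\log\beta+U_0}{\log\beta-\log\log\beta-C}.$$
With Lemma 1, this gives the first upper bound in (3) for large $\beta$. It also gives the upper bound in (a), in mean and in probability.

*Remaining ranges and lower bounds.* The function $M$ is nondecreasing in $L$. For bounded $\beta$, the bound at $L=\sqrt{\log n}$ thus gives $M\le C\log n$. For $L\ge cn$, and for case (c), use $d\le2n-1$.

Proposition 2 supplies the matching lower bounds. For $L\ge ne^{-T_0^2}$, apply its first part at $L=ne^{-T_0^2}$ and use monotonicity to get $M\ge cn$. Finally, (3) is trivial for bounded $n$, since $1\le M\le2n-1$. ∎

## Appendix D: A Proof of Theorem 2

Constants may now depend on $w$. Those used for (5) may also depend on $u$ and $\mathrm{snr}$. We may assume that $n$ is large. Form $S$ and the quantities of Section III from the rescaled samples $Y_i/a$, whose intensity is $\Lambda(y)=naf_Y(ay)\le na$.

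By (6), the function $\sqrt{2\log(1/(\sqrt{2\pi}f_Y))}$ is $1$-Lipschitz. Consequently, uniformly in $X$,
$$\Lambda(y)=(1+o(1))\Lambda(y_0)\quad\text{whenever }\Lambda(y_0)\ge1\text{ and }|y-y_0|\le\log n.\tag{13}$$

### 1) Upper bounds

Let $D_j$ count the concave critical points of $S$ in $[j-1,j+1]$. By (F1), the number of critical points in an interval is at most $1+2\sum D_j$, where the sum runs over the cells that meet the interval. Put
$$H_j=\sum_ie^{-|Y_i/a-j|},\qquad\Sigma=\max_{t\in[j-1,j+1]}|S'(t)|,\qquad\Sigma^*=\max_{|z-j|\le5}|S'(z)|\le CH_j.$$
Let $E_j$ be the event that $[j-2,j+2]$ contains a sample. By (F1), $D_j=0$ outside $E_j$. On $E_j$, we have $S\ge e^{-9/2}$ on $[j-1,j+1]$, and so $\Sigma\ge ce^{-W_j}$. Jensen's formula in a disc of radius $4$, centered where $\Sigma$ is attained, gives
$$D_j\le C\log(\Sigma^*/\Sigma)\,1_{E_j}\le C(1+\log^+H_j+W_j)1_{E_j}.\tag{14}$$
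Both $1_{E_j}$ and $N_j$ are at most $CH_j$, and Lemma 1 gives $\mathbb E[U_j1_{E_j}]\le C\,\mathbb P[E_j]$. Therefore
$$\mathbb E[D_j]\le C\,\mathbb E[H_j].\tag{15}$$

We next show that $\mathbb E[D_j]\le C$. Put $\lambda=\Lambda(j)$. By (13), $\mathbb E[H_j]\le C(1+\lambda)$, so (15) settles the case $\lambda\le1$.

Let $\lambda>1$, and define
$$F(z)=\mathbb E[S'(z)],\qquad\mu=\max_{[j-1,j+1]}|F|,\qquad\theta=\mu+\sqrt\lambda\le C\lambda.$$
We have $\mathbb E[S(z)]=\sqrt{2\pi}\,na\,\mathbb E[K_{1+a^2}(az-\sqrt{\mathrm{snr}}X)]$. Thus $|F^{(l)}|\le C_l\,na^{l+2}$ on $|z-j|\le5$. On this disc, $F$ is therefore within $C$ of a polynomial of degree less than $\lceil1/w\rceil$. Equivalence of norms on such polynomials gives $|F|\le C(\mu+1)$ there.

Also $\mathbb E|S'(z)-F(z)|^2\le C\lambda$ on $|z-j|\le6$. The mean value inequality for analytic functions now yields $\mathbb E[\Sigma^*]\le C\theta$, and hence
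$$\mathbb E[\log^+(\Sigma^*/\theta)]\le C.\tag{16}$$

Choose $x\in[j-1,j+1]$ with $|F(x)|=\mu$. By (13) and $\lambda\le na$, the variance of $S'(x)$ is of order $\lambda$. A normal variable with mean $\pm\mu$ and such a variance lies in $[-e^{-s}\theta,e^{-s}\theta]$ with probability at most $Ce^{-s}$. By the Berry–Esseen theorem, the variable $\Xi=\log^+(\theta/\Sigma)1_{E_j}$ satisfies
$$\mathbb P[\Xi>s]\le C(e^{-s}+\lambda^{-1/2}),\qquad s>0.$$
On the other hand, $\Xi\le2\log(C\lambda)+(W_j-\log\lambda)_+$. The last term has bounded mean, by Lemma 1 and $\mathbb E[N_j]\le C\lambda$. Integrating the tail bound up to $2\log(C\lambda)$ gives $\mathbb E[\Xi]\le C$. Together with (14) and (16), this proves $\mathbb E[D_j]\le C$, and (4) follows.

For the upper bound in (5), let $r=(n/a^2)^{1/3}$. Use $\mathbb E[D_j]\le C$ for $|j|\le r$ and (15) for $|j|>r$. Since $\sum_{|j|>r}e^{-|y-j|}\le C(1+y^2)/r^2$, the expected count on the whole line is at most
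$$Cr+\frac{Cn(1+\mathrm{snr})}{a^2r^2}\le Cr.$$

### 2) Construction of the input

Let $b=\min\{k,c_0(na)^{1/3}\}$, where the small constant $c_0$ is chosen below. For large $n$, $b\ge\sqrt{u\log n}$. Set
$$v=1+a^2,\quad t_0=\frac b2,\quad A=\max\Big\{2,\frac{10}{\sqrt u}\Big\},\quad R=Ab,\quad\varepsilon=\frac1{128\log(16A)},\quad m=\lceil\varepsilon b^2\rceil.$$
On the circle $|z-t_0|=b/8$, we have $|K_v(z)|\le e^{-b^2/32}$. The $l$th Taylor coefficient of $K_v$ at $t_0$ is therefore at most $e^{-b^2/32}(8/b)^l$ in modulus.

Let $q$ be the Taylor polynomial of degree $m-1$, and put $h(x)=\mathbb E[q(x+i\sqrt vZ)]$. Then $h$ is a real polynomial and $h*K_v=q$. Since $\|Z\|_l\le\sqrt l$ and $\sqrt{2m}\le R$, for large $n$,
$$|h(x)|\le me^{-b^2/32}(16A)^m\max\Big\{1,\frac{|x-t_0|}R\Big\}^m\le e^{-b^2/64}\max\Big\{1,\frac{|x-t_0|}R\Big\}^m.\tag{17}$$

Put $\tau=\mathrm{snr}/(16R^3)$, and let $\sqrt{\mathrm{snr}}\,X$ have the law
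$$\alpha\delta_0+(\tau-\alpha h(x))\,1\{|x-t_0|\le R\}\,dx,$$
where $\alpha$ makes the total mass $1$. By (17), $\alpha\to1$ and the density lies in $[\tau/2,2\tau]$. So this is a probability law, and $\mathbb E[X^2]\le1$. Moreover,
$$\mathbb E[f_n(t)]=\tau+\alpha\big(K_v(t)-q(t)\big)-\int_{|x-t_0|>R}(\tau-\alpha h(x))K_v(t-x)\,dx.\tag{18}$$

Fix $\eta\in(0,1/32)$ with $16\eta\le e^{-3/(\varepsilon u)}$, and let $I=[t_0-\eta b,t_0+\eta b]\subset[-k,k]$. On $I$, the coefficient bound gives
$$|(K_v-q)'|\le C(16\eta)^m\le Cn^{-3}.$$
For the integral in (18), write $\xi=|x-t_0|>R$. By (17), $|\tau-\alpha h(x)|\le2e^{\xi^2/100}$, while $|K_v'(t-x)|\le Ce^{-\xi^2/20}$ for $t\in I$. The derivative of the integral is thus at most $Ce^{-R^2/25}\le Cn^{-4}$ in modulus.

It follows that $|\mathbb E[S']|\le1$ on $I/a$. In addition, $f_Y\ge\tau/4$ on $I$, so that $\Lambda\ge\mathrm{snr}/(64A^3c_0^3)$ on $I/a$.

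### 3) Sign changes

Let $[j,j+1]\subset I/a$, and consider the vector $(S'(j),S'(j+1))/\sqrt{\Lambda(j)}$. Its mean and its i.i.d. summands are $O(\Lambda(j)^{-1/2})$. By (13), its covariance matrix converges to the Gram matrix in $L^2(\mathbb R)$ of $ye^{-y^2/2}$ and its translate by $1$. This matrix is nonsingular.

By the Lindeberg central limit theorem, there are absolute constants $\Lambda_*$ and $p_*>0$ such that
$$\mathbb P[S'(j)S'(j+1)<0]\ge p_*$$
whenever $\Lambda(j)\ge\Lambda_*$ and $n$ is large. Choose $c_0$ so that $\Lambda\ge\Lambda_*$ on $I/a$.

There are at least $2\eta b/a-2$ such unit intervals, and each sign change gives a distinct critical point. The fraction of intervals with a sign change has mean at least $p_*$. It is therefore at least $p_*/2$ with probability at least $p_*/2$. Since $b/a$ has the order of the right side of (5), the proof is complete. ∎

## Appendix E: A Proof of Proposition 2

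Suppose that $|h|\le1$ on $[-R,R]$, and let $P$ have density proportional to $1+h$ there. Suppose also that
$$\int_{-R}^R(1+h(y))K(t-y)\,dy-1$$
alternates in sign, with modulus at least $\eta$, at $m+1$ points of $[-L,L]$.

Put $\lambda=n/\int_{-R}^R(1+h)\ge n/(4R)$. Then $\mathbb E[S(t)]-\sqrt{2\pi}\lambda$ is $\sqrt{2\pi}\lambda$ times the displayed quantity, and $\operatorname{Var}S(t)\le2\sqrt\pi\lambda$. By Chebyshev's inequality, $S-\sqrt{2\pi}\lambda$ fails to have the prescribed sign at a given one of these points with probability at most $1/(\lambda\eta^2)$. Each failure destroys at most two sign changes. Rolle's theorem gives
$$\mathbb E[d]\ge m-1-\frac{8(m+1)R}{n\eta^2}.\tag{19}$$

*Example 1.* Here $h*K(t)=e^{-\omega^2/2}\cos\omega t$. For $|t|\le L$, truncation to $[-2L,2L]$ changes the convolution by at most
$$2e^{-L^2/2}\le2e^{-T^2/2}\le\tfrac12e^{-\omega^2/2}.$$
Use the multiples of $\pi/\omega$ in the window, with $\eta=\frac12e^{-\omega^2/2}$. Then $m\ge2L\omega/\pi-2$ and $R/(n\eta^2)=8e^{-T}$. Since $\omega\ge T-1$, the claim follows from (19).

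*Example 2.* Put $\epsilon=(11\beta)^{-m}\ge n^{-1/2}\log n$. Then $h*K(t)=\epsilon\,\mathsf T_m(t/L)$. From $|\mathsf T_m(z)|\le(2|z|+1)^m$ and $\|Z\|_m\le\sqrt m\le\sqrt{\log n}$, we obtain
$$|h(y)|\le\epsilon\Big(\frac{2|y|+3\sqrt{\log n}}L\Big)^m\le\max\{1,|y|/R\}^m.$$
In particular, $|h|\le1$ on $[-R,R]$. For $|y|=R+\xi$ with $\xi>0$, and $|t|\le L$,
$$|h(y)|\le e^{\xi\sqrt{\log n}/4},\qquad K(t-y)\le n^{-9/2}e^{-3\xi\sqrt{\log n}}.$$
The truncation error is therefore $O(n^{-9/2})$. Use the $m+1$ extremal points of $\mathsf T_m(t/L)$, with $\eta=\epsilon/2$. Then $R/(n\eta^2)\le16(\log n)^{-3/2}$. Since $m\to\infty$ uniformly in $L$, the claim follows from (19).

*Example 3.* Call $Y_i$ *isolated* if
$$\sum_{l\ne i}\exp\big(-(|Y_l-Y_i|-1)_+^2/2\big)<1/3.$$
By Markov's inequality, this fails with probability at most $Cn/L$. An isolated sample has no other sample within distance $2$, and it satisfies
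$$S(Y_i)\ge1>e^{-1/2}+1/3>S(Y_i\pm1).$$
Isolated samples thus give distinct local maxima, and consecutive maxima are separated by a minimum. All critical points lie in the convex hull of the samples, so they lie in the window. Hence $d$ is at least twice the number of isolated samples, minus one. ∎
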